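# Unlabeled First-Order Model Counting with Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled FO Model Counting (UFOMC) asks how many models of size $n$ a relational sentence $\Phi$ has, up to isomorphism. Negative weights are known to remove existential quantifiers and negation from a counting problem. We ask whether they can also remove isomorphic copies, and show that they can. For every fixed vocabulary we construct, in polynomial time, a Boolean formula with one variable of weight $-1$ that gives every isomorphism class total weight exactly 1. For the data complexity, it follows that the UFOMC of every sentence is a difference of two #P₁ functions. Beame, Van den Broeck, Gribkoff and Suciu stated without proof that it lies in #P₁ itself. We prove this for every almost surely true sentence, hence for at least one of $\Phi$ and $\neg\Phi$. We also prove it for every sentence that leaves a symbol of arity at least 2 unused. The general case remains open. For the combined complexity, we prove that UFOMC for FO$^k$ is in GapP, and so is counting the orbits of a permutation group on an invariant set of strings given by a circuit.

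## 1 Introduction

Model counters and lifted inference systems count labeled structures. Many enumeration problems ask instead for graphs, orders or designs up to isomorphism. We write $\mathrm{FOMC}(\Phi,n)$ for the number of models of $\Phi$ over $[n]$, and $\mathrm{UFOMC}(\Phi,n)$ for the number of their isomorphism classes. All vocabularies in this paper are finite and relational, with no nullary symbols.

One way to pass from the first count to the second is *symmetry breaking* [7]: add a constraint that accepts one member of each class. No such constraint is known to be constructible in polynomial time, even for graphs. Finding one would put Graph Isomorphism in coNP [1].

Weighted counting has a tool that satisfiability lacks, because unwanted models can be made to cancel. Van den Broeck, Meert and Darwiche [20] use the weight $-1$ to eliminate existential quantifiers, and Beame et al. [6] use it to eliminate negation. This suggests a question that does not seem to have been asked: *can negative weights eliminate isomorphic copies?*

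**Example 1.1.** There are 64 labeled and 11 unlabeled graphs on four vertices, and
$$11=64-24-20-12+3 .$$
Here 24, 20 and 12 count the orbits of full size under the cyclic groups generated by $(12)$, $(123)$ and $(1234)$. The last term counts certain orbits under a group of order 8. The cancellation takes place inside each isomorphism class. For instance, the three perfect matchings contribute $3-1-1-0+0=1$.

We extend this to every $n$ and every vocabulary. All groups that occur are solvable, and for solvable groups one can choose orbit representatives in polynomial time.

### Results on Data Complexity

Beame et al. show that every function in #P₁, the class #P on unary inputs, is the UFOMC of some sentence. They then state, without proof, the equality
$$\#\mathrm P_1=\{\mathrm{UFOMC}(\Phi,\cdot)\mid\Phi\in\mathrm{FO}\}\tag{1}$$
[6, Sec. 3.3]. The inclusion $\supseteq$ is not routine, since a counting machine has no evident way to accept just one model per class. Pak [15] raises the case of unlabeled graphs as a problem in its own right.

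The closest general results are recent. Kuželka [13] uses Burnside's lemma to write $n!\cdot\mathrm{UFOMC}(\Phi,n)$ as a labeled count, and points out that the division by $n!$ leaves membership in #P unresolved. Pak and Zhang [16] place orbit counting in $\#\mathrm P^{\mathrm{NP}}$.

Our first result answers the question above, with neither a division nor an oracle. It implies that (1) holds after closing both sides under subtraction, and that it holds modulo every fixed integer.

**0-1 Laws.** Our second result proves the missing inclusion exactly for all almost surely true sentences, which include all conjunctive queries. By the 0-1 law [8], it therefore holds for at least one of $\Phi$ and $\neg\Phi$. It also holds for an arbitrary sentence if the vocabulary contains a symbol of arity at least 2 that the sentence does not mention. We do not settle (1) for all sentences.

### Results on the Combined Complexity

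When an FO$^k$ sentence is part of the input, for fixed $k$, UFOMC is in GapP. The same bound holds for counting the orbits of any permutation group on an invariant set of strings given by a circuit. In particular, the number of conjugacy classes of a permutation group is in GapP. Pak and Zhang [16] place that number in $\#\mathrm P^{\mathrm{NP}}$, and in #P for solvable groups. Neither of the two general bounds is known to imply the other.

### The Associated Decision Problem

A sentence is *categorical* if it has at most one model of each finite size, up to isomorphism. Fagin [9] asked whether every spectrum is the spectrum of such a sentence. We show that these spectra, written in unary, lie in the class SPP. A positive answer would thus put every unary NP language in SPP, and hence in ⊕P.

Section 2 collects the definitions and the results we cite. Sections 3 and 4 treat the data and the combined complexity, and Section 5 lists open problems.

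## 2 Background

**Weighted Model Counting.** Fix a nonempty vocabulary $\sigma$. Let $\mathrm{Tup}(n)$ be the set of ground atoms over $[n]$, where $n\ge1$. A structure $D$ is a truth assignment to $\mathrm{Tup}(n)$, and the lineage $F_{\Phi,n}$ is the Boolean formula that expresses $D\models\Phi$. Each Boolean variable has a weight $w$ when true and $\bar w$ when false. The weight of an assignment is the product of these, and $\mathrm{WMC}(F)$ is the total weight of the satisfying assignments of $F$.

Weights on $\mathrm{Tup}(n)$ are *symmetric* if they depend only on the relation symbol. Isomorphic structures then have the same weight, which we call the weight of their class.

**Counting Classes.** GapP is the class of differences of two #P functions, and GapP₁ is its restriction to unary inputs. A language is in SPP if its characteristic function is in GapP [10].

**Fact 2.1** ([6, Lemma 3.9]; see also [18]). *For every $f\in\#\mathrm P_1$ there is a sentence $\Phi$ with linearly ordered models such that $\mathrm{FOMC}(\Phi,n)=n!\,f(n)$. Hence $\mathrm{UFOMC}(\Phi,n)=f(n)$.*

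**Canonical Forms.** A group $G\le\mathrm{Sym}(\Omega)$, given by generators, acts on strings $x\in\{0,1\}^\Omega$. We write $Gx$ for the orbit and $G_x$ for the stabilizer. A *canonical form* maps each string to a member of its orbit and is constant on orbits. A string is *canonical* if it is mapped to itself.

**Fact 2.2.** *(a) If $G$ is solvable, a canonical form and generators of $G_x$ can be computed in polynomial time [5, 14]. (b) For any $G$ given by polynomially many generators, a canonical form can be computed in time $\exp((\log|\Omega|)^{O(1)})$ [3].*

**Extension Axioms.** A *type* over a set $X$ of elements is a truth assignment to the atoms over $X\cup\{z\}$ that mention the variable $z$. A structure has the *$k$-extension property* if every type over every $X$ with $|X|\le k$ is realized by an element outside $X$. A sentence is *almost surely true* if the fraction of structures over $[n]$ that satisfy it tends to 1.

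**Fact 2.3** ([8]). *For every $\Phi$, one of $\Phi$ and $\neg\Phi$ is almost surely true. If $\Phi$ is almost surely true, then for some $k$ it holds in every structure with the $k$-extension property.*

In size estimates, logarithms are to base 2.

## 3 Data Complexity

### 3.1 Removing Isomorphism

**Theorem 3.1.** *Fix $\sigma$. There is a polynomial-time computable function $s(D,\tau)\in\{-1,0,1\}$, where $D$ is a structure over $[n]$ and $\tau\in\{0,1\}^{2n}$, such that every isomorphism class $\mathcal C$ of structures over $[n]$ satisfies*
$$\sum_{D\in\mathcal C}\ \sum_\tau s(D,\tau)=1 .$$

For a vocabulary with a binary symbol, the value $-1$ cannot be avoided unless Graph Isomorphism is in coNP. This is the observation of [1]. Without that value, each class would contain exactly one accepted structure. Two graphs could then be proved non-isomorphic by mapping them to different accepted structures.

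**Corollary 3.2.** *Fix $\sigma$. In time polynomial in $n$ one can construct a Boolean formula $B_n$ over $\mathrm{Tup}(n)$ and auxiliary variables with the following property. For every $\Phi$ and all symmetric weights in any commutative ring, $\mathrm{WMC}(F_{\Phi,n}\wedge B_n)$ is the total weight of the isomorphism classes of models of $\Phi$ over $[n]$. All auxiliary weights are 1, except for one that is $-1$.*

*Proof.* Take a circuit for $s$ with two output gates, for $s\ne0$ and for $s=-1$. The auxiliary variables are the bits of $\tau$ and the gates. The formula $B_n$ says that every gate has the correct value and that $s\neq0$. Give the gate for $s=-1$ the weights $w=-1$, $\bar w=1$, and apply Theorem 3.1 to each class. ∎

**Corollary 3.3.**

1. *For every $\Phi$, $\mathrm{UFOMC}(\Phi,\cdot)$ is in $\mathrm{GapP}_1$. The differences of two UFOMC functions are exactly the $\mathrm{GapP}_1$ functions.*
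2. *For every fixed $m\geq 2$, the UFOMC functions and the $\#\mathrm P_1$ functions give the same sequences of residues modulo $m$.*
3. *The spectrum of a categorical sentence, written in unary, is in SPP.*

*Proof.* By Theorem 3.1, $\mathrm{UFOMC}(\Phi,n)=f_+(n)-f_-(n)$, where $f_\pm$ counts the pairs $(D,\tau)$ with $D\models\Phi$ and $s(D,\tau)=\pm1$. Both functions are in #P₁, and so is $f_++(m-1)f_-$. Fact 2.1 gives the converse inclusions. For a categorical sentence, UFOMC is the characteristic function of the spectrum. ∎

### 3.2 Removing the Negative Weight

The obstacle above concerns cancellation within one class. We can sometimes get around it by cancelling the negative terms of one class against other classes.

**Theorem 3.4.** *Let $\sigma$ be the disjoint union of $\sigma_1$, possibly empty, and $\sigma_2$, which contains a symbol of arity at least 2. Let $\Phi=\Phi_1\wedge\Phi_2$, where $\Phi_1$ is any sentence over $\sigma_1$ and $\Phi_2$ is an almost surely true sentence over $\sigma_2$. Then $\mathrm{UFOMC}(\Phi,\cdot)\in\#\mathrm P_1$.*

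**Corollary 3.5.** *$\mathrm{UFOMC}(\Phi,\cdot)$ is in $\#\mathrm P_1$ if $\Phi$ is almost surely true, or if some symbol of $\sigma$ of arity at least 2 does not occur in $\Phi$. For every $\Phi$, at least one of $\mathrm{UFOMC}(\Phi,\cdot)$ and $\mathrm{UFOMC}(\neg\Phi,\cdot)$ is in $\#\mathrm P_1$.*

*Proof.* If all symbols are unary, the isomorphism classes can be listed in polynomial time. Otherwise apply Theorem 3.4 with $\Phi_1=\mathsf{true}$ or with $\Phi_2=\mathsf{true}$. The last claim follows from Fact 2.3. ∎

Theorem 3.4 rests on two lemmas, proved in the appendix. In both, $R$ is a symbol of maximum arity $r\ge2$ in $\sigma_2$, and $n$ is sufficiently large. The first lemma provides many pairwise non-isomorphic structures in which arbitrary data can be stored.

**Lemma 3.6.** *For every $k$ there is a constant $c$ such that one can compute, in polynomial time, a truth assignment $T_n$ to at most $cn^{r-1}\log n$ of the $\sigma_2$-atoms with the properties below. Call a $\sigma$-structure over $[n]$* marked *if it extends $T_n$.*

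1. *The $\sigma_2$-reduct of a marked structure has the $k$-extension property.*
2. *Every structure is isomorphic to at most one marked structure. In polynomial time one can find it or determine that there is none.*

The second lemma says that every structure can be either canonized or compressed.

**Lemma 3.7.** *For every constant $c'$ there is an isomorphism-closed class of* tame *$\sigma$-structures, decidable in polynomial time, such that:*

1. *Tame structures have a polynomial-time canonical form under $S_n$.*
2. *The relation $R$ of a structure that is not tame has a code of at most $n^r-c'n^{r-1}\log n$ bits. Encoding and decoding take polynomial time.*

### 3.3 Proofs

#### Proof of Theorem 3.1

We express the trivial character of $S_n$ through one-dimensional characters of solvable subgroups, and then turn each term into a polynomial-time test. Brauer's induction theorem [19] guarantees that some such expression exists. We need one whose terms have short names and can be constructed efficiently. We obtain it by iterating the classical cyclotomic identity, in the form it takes for free Lie algebras [17].

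Let $\alpha=(k_1,\dots,k_j)$ be a possibly empty sequence of integers $k_i\ge2$. Its *degree* is $\prod_i k_i$. It is *even* or *odd* according to its length $j$. We define a permutation group $H_\alpha$ on a set $\Omega_\alpha$ of size $\deg\alpha$, and a homomorphism $\chi_\alpha:H_\alpha\to\mathbb C^*$.

For the empty sequence take the trivial group on one point. For the sequence $\alpha k$ obtained by appending $k$, let $\Omega_{\alpha k}=\Omega_\alpha\times\mathbb Z_k$. Let $H_{\alpha k}$ be the wreath product, which consists of the maps
$$(\omega,i)\mapsto(h_i\omega,\ i+b),\qquad h_0,\dots,h_{k-1}\in H_\alpha,\quad b\in\mathbb Z_k .$$
The value of $\chi_{\alpha k}$ on this map is $\zeta_k^{\,b}\prod_i\chi_\alpha(h_i)$, where $\zeta_k=\exp(2\pi\sqrt{-1}/k)$.

An *index* $\tau$ for $n$ is a multiset of sequences whose degrees sum to $n$ and in which no odd sequence is repeated. Let $H_\tau$ be the direct product of the groups $H_\alpha$ for $\alpha\in\tau$, acting on consecutive intervals of $[n]$. This group is solvable. Let $\chi_\tau$ be the product of the $\chi_\alpha$. Let $\varepsilon_\tau=(-1)^o$, where $o$ is the number of odd sequences in $\tau$.

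We work with complex power series in $t_1,t_2,\dots$, where $t_i$ has degree $i$. For a permutation $h$, let $t^h$ be the monomial with one factor $t_\ell$ for each cycle of length $\ell$. Put
$$Z(H,\chi)=\frac1{|H|}\sum_{h\in H}\chi(h)\,t^h .$$

**Lemma 3.8.** *$Z(S_n,1)=\sum_\tau\varepsilon_\tau Z(H_\tau,\chi_\tau)$, where $\tau$ ranges over the indices for $n$.*

*Proof.* For a series $f$ with no constant term, let $f^{(d)}$ be obtained by replacing each $t_i$ with $t_{di}$. With $\mu$ the Möbius function, define
$$L_k(f)=\frac1k\sum_{d\mid k}\mu(d)\big(f^{(d)}\big)^{k/d},\qquad E(f)=\exp\sum_{e\ge1}\frac{f^{(e)}}e .$$
Then $E(f+g)=E(f)E(g)$. Counting permutations by cycle type gives $E(t_1)=\sum_{n\ge0}Z(S_n,1)$.

Write $f_\alpha=Z(H_\alpha,\chi_\alpha)$. We claim that $f_{\alpha k}=L_k(f_\alpha)$. Fix $b\in\mathbb Z_k$ of order $d$, and choose the $h_i$ uniformly at random. The shift by $b$ has $k/d$ cycles on $\mathbb Z_k$. Along each of them, the composition of the $h_i$ is a uniform element $h$ of $H_\alpha$, and these elements are independent. A cycle of $h$ of length $\ell$ yields one cycle of length $d\ell$ on $\Omega_{\alpha k}$. Also, $\chi_\alpha(h)$ is the product of the corresponding $\chi_\alpha(h_i)$. So the average for this $b$ is $\zeta_k^{\,b}\big(f_\alpha^{(d)}\big)^{k/d}$. The roots of unity of order $d$ sum to $\mu(d)$, which proves the claim.

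Next, for every $f$ with no constant term,
$$\ln E\Big(\sum_{k\ge1}L_k(f)\Big)=\sum_{e,d,m\ge1}\frac{\mu(d)}{edm}\big(f^{(de)}\big)^m=\sum_{m\ge1}\frac{f^m}m ,$$
because $\sum_{d\mid N}\mu(d)=0$ for $N>1$. As $L_1(f)=f$, this says that
$$E\Big(f_\alpha+\sum_{k\ge2}f_{\alpha k}\Big)=\frac1{1-f_\alpha}.\tag{2}$$

Let $F_j$ be the sum of $f_\alpha$ over all sequences of length $j$. There are finitely many sequences of each degree, so all sums and products below converge formally. Multiplying (2) over the sequences of length $j$ gives $E(F_j+F_{j+1})=\prod_\alpha(1-f_\alpha)^{-1}$. The telescoping sum $t_1=\sum_{j\ge0}(-1)^j(F_j+F_{j+1})$ then gives
$$E(t_1)=\prod_{\alpha\text{ even}}\frac1{1-f_\alpha}\ \prod_{\alpha\text{ odd}}(1-f_\alpha).$$
Compare the terms of degree $n$, using that $Z$ is multiplicative on direct products. ∎

Now fix an isomorphism class $\mathcal C$. The number of structures in $\mathcal C$ fixed by $h\in S_n$ depends only on the cycle type of $h$. So we may substitute this number for $t^h$ in Lemma 3.8. The substitution turns $Z(H,\chi)$ into
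$$\frac1{|H|}\sum_{D\in\mathcal C}\ \sum_{h\in H_D}\chi(h).$$
The inner sum is $|H_D|$ if $\chi$ is trivial on the stabilizer $H_D$, and is 0 otherwise. Stabilizers within one orbit are conjugate, so this condition depends only on the orbit. The expression therefore counts the $H$-orbits in $\mathcal C$ that satisfy the condition. For $Z(S_n,1)$ the count is 1.

Define $s(D,\tau)=\varepsilon_\tau$ if $D$ is canonical under $H_\tau$ and $\chi_\tau$ is trivial on the stabilizer of $D$ in $H_\tau$. Otherwise let $s(D,\tau)=0$. Lemma 3.8 becomes the identity in the theorem.

To compute $s$, first build generators of $H_\tau$. The group $H_{\alpha k}$ is generated by one copy of $H_\alpha$ and the shift by 1. Then apply Fact 2.2(a) to the action on $\mathrm{Tup}(n)$, which is faithful. Finally, evaluate $\chi_\tau$ on the generators of the stabilizer by its recursive definition, representing roots of unity by rationals modulo 1. All steps take polynomial time.

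It remains to write $\tau$ with $2n$ bits. Write each entry $k$ as $1^{k-1}0$, and end each sequence with an extra 0. A sequence $\alpha$ then takes $1+\sum k_i\le2\deg\alpha$ bits. List the sequences in lexicographic order and pad with 1s. Set $s=0$ on strings that encode no index. ∎

The five terms of Example 1.1 are the five indices for $n=4$.

#### Proof of Theorem 3.4

We cancel the negative terms by an injection whose image can be recognized in polynomial time. This is a standard route to membership in #P; see [11].

Choose $k$ for $\Phi_2$ by Fact 2.3. Take $c$ from Lemma 3.6, and apply Lemma 3.7 with $c'=c+1$. We may assume that $n$ is large, since finitely many values can be built into the machine.

Call a structure *easy* if it is tame or isomorphic to a marked structure, and *hard* otherwise. This property is invariant under isomorphism and decidable in polynomial time. The *representative* of an easy class is its marked member if it has one, and its canonical member otherwise. Define three sets:

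- $\mathit{Rep}$ consists of the representatives that satisfy $\Phi$.
- $\mathit{Pos}$ consists of the pairs $(D,\tau)$ where $D$ is a hard model of $\Phi$ and $s(D,\tau)=1$.
- $\mathit{Neg}$ is defined in the same way, with $s(D,\tau)=-1$.

All three are decidable in polynomial time. Applying Theorem 3.1 to the hard classes only, we get
$$\mathrm{UFOMC}(\Phi,n)=|\mathit{Rep}|+|\mathit{Pos}|-|\mathit{Neg}| .$$

We define an injection $\iota:\mathit{Neg}\to\mathit{Rep}$. Let $N$ be the number of $\sigma_2$-atoms. Given $(D,\tau)\in\mathit{Neg}$, concatenate $\tau$, the $\sigma_2$-relations of $D$ other than $R$, the code of $R$, and a final 1. The code exists because $D$ is not tame. The length of this string is at most
$$2n+(N-n^r)+\big(n^r-(c+1)n^{r-1}\log n\big)+1\ \le\ N-cn^{r-1}\log n .$$
Pad it with 0s and write it into the $\sigma_2$-atoms that $T_n$ leaves free. Set the other $\sigma_2$-atoms according to $T_n$, and keep the $\sigma_1$-relations of $D$. The result is $\iota(D,\tau)$.

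This structure satisfies $\Phi_1$ because $D$ does. It is marked, so it satisfies $\Phi_2$ and is the representative of its class. Thus it lies in $\mathit{Rep}$. The pair $(D,\tau)$ can be read back from it, so $\iota$ is injective.

To test whether a structure lies in the image of $\iota$, run the decoder with a polynomial time limit. Check that the result is in $\mathit{Neg}$ and that $\iota$ maps it to the given structure. Therefore
$$\mathrm{UFOMC}(\Phi,n)=|\mathit{Rep}\setminus\iota(\mathit{Neg})|+|\mathit{Pos}|$$
is a sum of two #P₁ functions. ∎

## 4 Combined Complexity

We now make the sentence part of the input, with $n$ still in unary. We also allow groups other than $S_n$. These arise when only some renamings of the domain are permitted.

**Theorem 4.1.**

1. *For fixed $\sigma$ and $k$, the combined complexity of UFOMC for $\mathrm{FO}^k$ is in GapP. For $k\ge2$ and a suitable $\sigma$, it is #P-hard.*
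2. *There is a GapP function that, given generators of $G\le\mathrm{Sym}(\Omega)$ and a circuit accepting a $G$-invariant set $X\subseteq\{0,1\}^\Omega$, equals the number of $G$-orbits on $X$.*

**Corollary 4.2.** *For permutation groups given by generators, the number of conjugacy classes of $G$ is in GapP. So is the number of double cosets $HgK$ of two subgroups $H,K\le G$.*

*Proof.* Identify each element of $G$ with its graph, a subset of $\Omega\times\Omega$. Membership in $G$ is decidable in polynomial time. Apply item 2 to the diagonal action of $G$ on $\Omega\times\Omega$, or to the action of $H\times K$ on the two coordinates. ∎

#### Proof of Theorem 4.1

An FO$^k$ sentence can be evaluated in time polynomial in its length and $n$. So the proof of Corollary 3.3 gives the upper bound in item 1. The FO$^2$ sentences used to prove #P-hardness in [6, Theorem 4.1] have only rigid models. Their labeled and unlabeled counts differ by a known factorial, so hardness carries over.

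For item 2 we use a second argument. It also implies the upper bound in item 1, but it does not provide the short strings $\tau$ that Theorem 3.4 needs. It relies on three known results:

- Sylow subgroups of permutation groups can be found in polynomial time [12].
- The hidden subgroup problem for permutation groups is solvable in polynomial time with an SPP oracle [2]. Applied to $g\mapsto gx$, this gives generators of $G_x$, and hence $|Gx|$.
- $\mathrm{GapP}^{\mathrm{SPP}}=\mathrm{GapP}$ [10].

Assume $|\Omega|\ge2$. For every prime $p\le|\Omega|$, compute a Sylow $p$-subgroup $P_p$ of $G$, possibly trivial.

Given $x$, let $N=|Gx|$, and let $N_p$ be the largest power of $p$ that divides $N$. Every prime factor of $N$ is at most $|\Omega|$, so the numbers $N/N_p$ have greatest common divisor 1. Euclid's algorithm finds integers $b_p$, the same for all members of the orbit, with $\sum_pb_pN/N_p=1$.

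The order of the $p$-group $P_p\cap G_x$ divides $|G_x|$. Hence $|P_px|=|P_p|/|P_p\cap G_x|$ is divisible by $N_p$. We may therefore define the integer
$$\gamma(x)=\sum_{p\,:\ x\text{ is canonical under }P_p}b_p\,\frac{|P_px|}{N_p}.$$
For each $p$, the $P_p$-orbits partition $Gx$, and each contains one canonical string. So the sum of $\gamma$ over $Gx$ is $\sum_pb_pN/N_p=1$. The number of orbits on $X$ is thus $\sum_{x\in X}\gamma(x)$.

Since $p$-groups are solvable, $\gamma$ is computable in polynomial time with an SPP oracle. The sum is therefore in $\mathrm{GapP}^{\mathrm{SPP}}=\mathrm{GapP}$. ∎

## 5 Conclusions

One negative weight suffices to break all the symmetries of a relational domain with a formula of polynomial size. As a result, every unlabeled first-order count is in GapP₁. It is in #P₁ when the sentence is almost surely true or leaves a symbol of arity at least 2 unused.

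Three problems remain open.

1. Does equality (1) hold in general? Transitivity and triangle-freeness are natural test cases that Theorem 3.4 does not cover.
2. Is the unary spectrum of every categorical sentence in UP? This would follow from (1). Our cancellation cannot prove it, since there are no other classes to cancel against.
3. Can $\tau$ be removed from Theorem 3.1? That is, is there a polynomial-time computable integer weight on labeled structures that sums to 1 on every isomorphism class?

## A The Two Lemmas

Both proofs use the bound $\binom mj\le2^m/\sqrt m$.

### A.1 Proof of Lemma 3.6: Marked Structures

Assume $k\ge2$. Let $W=[m]$ with $m=\lceil c_0\log n\rceil$, for a constant $c_0$ chosen below. The assignment $T_n$ sets $R(v,\dots,v)$ to false for all $v\notin W$. It also gives a value to every $\sigma_2$-atom that mentions an element of $W$. In total it fixes $O(n^{r-1}\log n)$ atoms.

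First choose the latter values independently and uniformly at random. Let the *degree* of $z$ be the number of $v\in[n]$ with $R(z,v,\dots,v)$. There are two kinds of bad events.

- *A given $\sigma_2$-type over a given $X\subseteq[n]$, $|X|\le k$, is realized by no $z\in W\setminus X$.* Different choices of $z$ involve disjoint sets of random atoms, each of size at most a constant $b$. The probability is thus at most $(1-2^{-b})^{m-k}$. There are $O(n^k)$ such events.
- *Two given elements of $W$ have the same degree.* The two degrees are independent binomial variables with $n$ trials, so the probability is at most $n^{-1/2}$. There are $O(\log^2n)$ such events.

For a large enough $c_0$, the expected number of bad events is below 1. Given values for some of the atoms, the conditional probability of each event can be computed exactly in polynomial time. It is a product over $z$ for the first kind, and a sum of products of binomial probabilities for the second. We apply the method of conditional expectations: fix the atoms one at a time without increasing the expectation. This yields an assignment $T_n$ with no bad event, which proves item 1.

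For item 2, consider a marked structure and let $L=\{z\mid R(z,\dots,z)\}$. Since $L\subseteq W$, the degrees order $L$ linearly. The *address* of $v\in[n]$ is the string of truth values of $R(z,v,\dots,v)$ for $z\in L$, in that order. Addresses depend only on $T_n$.

Distinct elements $v,v'$ have distinct addresses. Indeed, the extension property gives a $z$ with $R(z,\dots,z)$, $R(z,v,\dots,v)$ and $\neg R(z,v',\dots,v')$.

Isomorphisms preserve $L$, degrees and addresses. So an isomorphism between marked structures is the identity. Given any structure, compute its addresses in the same way. Send each element to the element of $[n]$ with the same address under $T_n$. A marked copy exists if and only if this map is a well-defined bijection and produces a marked structure. ∎

### A.2 Proof of Lemma 3.7: Canonize or Compress

As in canonical labeling of random graphs [4], we separate some elements by degrees and the others by their relations to the first ones. Fix an integer $K>\max(2^{r-1}c',\,8c'+2)$.

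A *seed* is a pair $(\mathbf z,\mathbf u)\in[n]^{r-2}\times[n]^K$. It determines the following objects.

- The *row* of $v$ is $N(v)=\{w\mid R(\mathbf z,v,w)\}$.
- The *cells* are the disjoint sets $C_i=N(u_i)\setminus\bigcup_{j<i}N(u_j)$, for $i\le K$.
- The *color* of $v$ is the vector $(|N(v)\cap C_i|)_{i\le K}$.
- $S$ is the set of elements whose color is unique, ordered by color.
- The *signature* of $v\in[n]$ is the string of truth values of $R(v,\mathbf y)$ for $\mathbf y\in S^{r-1}$, in lexicographic order.

A seed is *good* if at least $n-K\log n$ distinct signatures occur. A structure is *tame* if it has a good seed. This is invariant under isomorphism and decidable in polynomial time.

**Canonical form.** Fix a good seed. Relabel the elements in order of signature, breaking ties arbitrarily, to obtain a structure $D'$. It is determined up to the group $G$ of permutations of $[n]$ that preserve each block of equal signatures. The set $M$ of points moved by $G$ has size at most $2K\log n$. We compute a canonical member of the $G$-orbit of $D'$.

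A *pattern* is an atom in which each argument is either an element outside $M$ or a blank. Let $\Omega_0=\bigcup_{j=0}^aM^j$, where $a$ is the maximum arity in $\sigma$. The *profile* of a tuple in $M^j$ is the set of patterns with $j$ blanks that become true when the tuple fills the blanks.

The sorted list of profiles that occur is the same throughout the $G$-orbit. Let $q\le|\Omega_0|$ be its length. Given this list, $D'$ is described by the binary string on $\Omega_0\times[q]$ that records which tuple has which profile. This description commutes with the action of $G$.

The string has length $(\log n)^{O(1)}$, so Fact 2.2(b) canonizes it in time $n^{o(1)}$. Here we use generators of $G$ that depend only on the block sizes. Convert the canonical string back into a structure. Finally, output the lexicographically least structure obtained from any good seed. The output is isomorphic to the input and depends only on its isomorphism class.

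**Compression.** Suppose that no seed is good. We measure savings against the $n^r$ bits of $R$. One bit records which of the following two cases applies.

*Case 1: some seed has $|S|\ge n/2$.* Take the first such seed. More than $K\log n$ elements $v$ have the same signature as an earlier element $v'$. Write $S$, using $n$ bits. Then, for each $v$ in turn, write a flag bit and the $n^{r-1}$ bits of $R(v,\cdot)$. When $v$ repeats a signature, replace the bits on $S^{r-1}$ by the name of $v'$. This saves at least
$$K\log n\,\big((n/2)^{r-1}-\lceil\log n\rceil\big)-2n-1\ \ge\ c'n^{r-1}\log n$$
bits.

*Case 2: every seed has $|S|<n/2$.* For each of the $n^{r-2}$ tuples $\mathbf z$, we encode the $n\times n$ matrix $R(\mathbf z,\cdot,\cdot)$ separately. It suffices to save $c'n\log n+1$ bits on each.

Put $A_0=[n]$. For $i=1,\dots,K$, let $u_i$ be the least element whose row contains between one third and two thirds of $A_{i-1}$, and put $A_i=A_{i-1}\setminus N(u_i)$. As long as this succeeds, both $A_i$ and $C_i=A_{i-1}\cap N(u_i)$ have size at least $n/3^K$. One bit records whether all $K$ steps succeed.

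Suppose first that step $i$ fails, and let $A=A_{i-1}$. Every row then contains less than one third or more than two thirds of $A$. By Hoeffding's inequality, at most $2^{n+1}e^{-|A|/18}$ subsets of $[n]$ have this property. Write $A$, followed by the rank of each row among these subsets. This saves $\Omega(n^2)$ bits.

Suppose now that all steps succeed. For the seed $(\mathbf z,\mathbf u)$, the number of colors is at most $|S|+(n-|S|)/2<3n/4$. So more than $n/4$ rows repeat the color of an earlier row. The number of subsets of $[n]$ with prescribed intersection sizes with the cells is at most
$$2^n\prod_{i\le K}|C_i|^{-1/2}\le2^n(3^K/n)^{K/2}.$$
Write the cells, using $Kn$ bits, and then the rows in order, each with a flag bit. When a row repeats a color, write only the name of the earlier row and its own rank among the subsets of that color. Each such row saves $(K/2-1)\log n-O(1)$ bits. The matrix therefore saves
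$$\frac{K-2}{8}\,n\log n-O(n)\ \ge\ c'n\log n+1$$
bits.

All ranks are lexicographic. They can be computed and inverted in polynomial time, because the number of admissible completions of a prefix is a sum of products of binomial coefficients. The length of each field is determined by the data before it, so the whole code can be decoded in polynomial time. ∎
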